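# On the rate of convergence of the cone covering algorithm for concave minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conical algorithm in the covering form given by Tuy in 1964. The feasible set is an arbitrary convex body in $\mathbb R^n$, and the objective is a Lipschitz quasiconcave function with bounded level sets. Our main result is that, for fixed $n$, an $\varepsilon$-optimal solution is found within $O(\varepsilon^{-\sqrt{8n}-4})$ generations of cones, provided that new generators are not $\gamma$-extended. Following the cones along a single ray cannot give a sublinear exponent. That argument yields $O(\varepsilon^{-n})$ generations, with or without $\gamma$-extension, and for $n\ge4$ it can require $\Omega(\varepsilon^{-(n-3)})$. Our proof instead uses the overlaps between cones to steer a branch.

**Keywords:** Global optimization, concave minimization, conical algorithm, cone covering, rate of convergence.

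## 1 Introduction

Given a continuous quasiconcave function $f:\mathbb R^n\to\mathbb R$ and a convex body $X\subset\mathbb R^n$, we wish to solve

$$\left|\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&x\in X.\end{array}\right.\tag{1}$$

Tuy's algorithm of 1964 [10], stated for polytopes, attaches a hyperplane to each simplicial cone and finds a point of $X$ farthest beyond it. That point is then exchanged with each generator in turn. It may lie outside the cone, so the children cover their parent but need not partition it. Zwart [13] showed that this process can cycle. Later work confined the point to the cone, which gives $\omega$-subdivision. Tuy [11] analyzed that rule under a nondegeneracy condition, and Jaumard and Meyer [2] and Locatelli [7] removed the condition. Ishihama and Kuno [1, 5] gave another proof through pseudo-nondegeneracy. They replace the normal of the hyperplane, which has no evident bound, by a bounded vector agreeing with it on the relevant face.

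The covering form has an advantage that $\omega$-subdivision gives up: it only optimizes linear functions over $X$ itself, with no added constraints. Meyer [8] proved that on a polytope it finds an optimal solution in spite of cycling. We know of no published rate of convergence for it, nor of a convergence theorem on general convex bodies.

In this paper, we bound the number of generations needed to find an $\varepsilon$-optimal solution, independently of the facial structure of $X$. The natural approach is to follow the cones containing a fixed ray. This is an exchange method, of a kind whose convergence was studied by Laurent and Carasso [6]. We show that it gives the exponent $n$ and cannot give an exponent below $n-3$. We then show that the tree as a whole does much better. If new generators are not $\gamma$-extended, the exponent is at most $\sqrt{8n}+4$. As in [1], we choose a bounded normal on a face of the current cone. The algorithm need never optimize in that direction, but we prove that some descendant returns a point that makes progress in it.

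## 2 Cone Covering Algorithm

Let $f^*$ be the optimal value of (1), and let $C_\gamma=\{x\mid f(x)\ge\gamma\}$. After translation and scaling, we assume that

(a) $X$ is compact and convex, has nonempty interior, and contains $0$, and

(b) $C_{f^*}$ lies in the Euclidean unit ball.

Points are column vectors, normals are row vectors, and $e$ is the all-ones row. We identify a nonsingular matrix $Q$ with its set of columns, called *generators*. Let

$$v=v(Q)=eQ^{-1},\qquad \Delta(Q)=\operatorname{conv}(\{0\}\cup Q).$$

All generators will lie in the unit ball, so $\|v\|\ge1$.

**Deletion test**

Let $\omega=\omega(Q)$ be any maximizer of $vx$ over $X$, and let $\zeta(Q)=v\omega$. If $\zeta(Q)\le1$, the feasible part of the cone of $Q$ lies in $\Delta(Q)$, and $Q$ is deleted.

**Covering**

Otherwise we choose a new generator $q=\theta\omega\in C_\gamma$ with $\theta\ge1$, where $\gamma\le f(\omega)$ is the incumbent value. Tuy takes the largest such $\theta$, the *$\gamma$-extension*. We call the algorithm *unextended* if always $\theta=1$.

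Put $\alpha=Q^{-1}q$. For every $j$ with $\alpha_j\ne0$, replacing the $j$th generator by $q$ gives a *child* of $Q$. Since $e\alpha=vq>1$, some $\alpha_j$ is positive. If $x=Q\lambda$ with $\lambda\ge0$, an index attaining $t=\min\{\lambda_j/\alpha_j\mid\alpha_j>0\}$ gives a child $Q'$ whose cone contains $x$, and

$$v(Q')x=vx-t(vq-1).\tag{2}$$

**Algorithm description**

**Step 1.** (*Initialization*) Choose a feasible point with value $\gamma\le f(0)$. Choose a finite set $\mathscr K_0$ of nonsingular matrices with columns in $C_\gamma$ whose cones cover $X$. Let $k\leftarrow0$.

**Step 2.** (*Bounding*) Compute $\omega(Q)$ and $\zeta(Q)$ for each $Q\in\mathscr K_k$.

**Step 3.** (*Updating the incumbent*) Replace $\gamma$ by the least of $\gamma$ and the values $f(\omega(Q))$.

**Step 4.** (*Covering*) Let $\mathscr K_{k+1}$ consist of the children of all $Q\in\mathscr K_k$ with $\zeta(Q)>1$. Stop if it is empty. Otherwise let $k\leftarrow k+1$ and go to Step 2. □

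The members of $\mathscr K_k$ are the *nodes of generation $k$*. Repeated matrices count as different nodes. Let $\gamma_k$ be the incumbent value when $\mathscr K_k$ is formed, or the final value if the algorithm has stopped. Let $\zeta_0$ be the maximum of $1$ and the values $\zeta(Q)$, $Q\in\mathscr K_0$.

**Definition 1.** A ball is *reached by generation $k$* if it meets $\Delta(Q)$ for some node $Q$ of generation at most $k$. □

**Proposition 1.** *Let $f$ be $L$-Lipschitz on $X$, and let $X$ contain a ball $B_0$ of radius $\rho\ge\varepsilon$. If every ball of radius $\varepsilon$ in $X$ is reached by generation $k$, then $\gamma_k\le f^*+2L\varepsilon/\rho$.*

*Proof.* By quasiconcavity, $f\ge\gamma_k$ on all the simplices concerned. Let $x^*$ be optimal and $t=\varepsilon/\rho$. The ball $(1-t)x^*+tB_0\subset X$ has radius $\varepsilon$, and its points are within $2t$ of $x^*$. □

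## 3 Branches along a ray

We first bound the length of an exchange sequence.

**Lemma 2.** *Let $0<\eta\le1$. Let $B_0,\dots,B_N$ be linearly independent $r$-element subsets of the unit ball of $\mathbb R^{r+1}$, where $B_{k+1}$ arises from $B_k$ by exchanging one member for $q_k$. Suppose that $u_kq_k\ge\eta$ for a unit normal $u_k$ of $B_k$. Suppose also that $x_0,\dots,x_N$ are distinct points lying in this order on a line, and that $x_k$ is a strictly positive combination of $B_k$. Then $N+1\le T_r:=(14/\eta)^r$.*

*Proof.* We use induction on $r$. The cases $r=0$ and $N=0$ are trivial. Note that $u_kx_k=0<u_kx_{k+1}$. If $j\ge1$ members stay throughout an interval of indices, projecting onto their orthogonal complement shows that the interval has at most $T_{r-j}$ indices. We treat a member that leaves and returns as new. Thus some member of $B_0$ survives for at most $T_{r-1}$ indices.

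Let $m$ be any other index. List $B_m$ as $q^1,\dots,q^r$, entering at steps $t_1<\dots<t_r<m$. Write $x_m/\|x_m\|=\sum\lambda_iq^i$ and $S_j=\sum_{i\ge j}\lambda_i$, so that $S_1\ge1$ and $S_{r+1}=0$. The angle $\varphi_k$ between $x_0$ and $x_k$ increases within $[0,\pi)$. Since $u_{t_j}$ annihilates $x_{t_j}$ and $q^1,\dots,q^{j-1}$,

$$\varphi_m-\varphi_{t_j}\ge u_{t_j}x_m/\|x_m\|\ge\eta\lambda_j-S_{j+1}\ge\eta S_j-2S_{j+1}.$$

For the first $j$ with $S_{j+1}<(\eta/3)^j$, the right side exceeds $(\eta/3)^j$. Hence $(\varphi_{t_j},\varphi_m]$ contains a positive multiple of $(\eta/3)^j$. Let $l$ be the first index at which $\varphi_l$ is at least this multiple. Then $t_j<l\le m$, so the $j$ longest-surviving members of $B_l$ stay until $m$.

For each $j$ there are at most $\pi(3/\eta)^j$ choices of $l$, and for each of them at most $T_{r-j}$ choices of $m$. Therefore

$$N+1\le T_{r-1}+\pi\sum_{j=1}^r(3/\eta)^jT_{r-j}\le\Big(\frac1{14}+\frac{3\pi}{11}\Big)T_r<T_r.\qquad\square$$

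**Theorem 3.** *For any choice of the factors $\theta$, every ball of radius $\varepsilon$ in $X$ is reached by generation $(56/\varepsilon)^n$.*

*Proof.* Choose $x$ within $\varepsilon/2$ of the center, on none of the countably many hyperplanes spanned by $n-1$ generators of a node. Follow the cones containing $x$. As long as $x\notin\Delta(Q)$, we have $vx>1$ and hence $vq-1\ge\zeta(Q)-1\ge\varepsilon\|v\|/2$. So $Q$ is not deleted, and $vx$ strictly decreases by (2). Apply Lemma 2 with $\eta=\varepsilon/4$ to the vectors $(q,1)/\sqrt2$, the unit normals along $(v,-1)$, and the points $(x,vx)$. □

The next theorem shows that this argument is nearly tight. Its construction uses nested counters, in the spirit of Klee and Minty [4], and is not needed later.

**Theorem 4.** *For each $n\ge4$ there is $c_n>0$ with the following property. For arbitrarily small $\varepsilon$, there are an instance with $\zeta_0\le1/c_n$ and a ball $B\subset X$ of radius $\varepsilon$ such that the branch of cones containing the center of $B$ has $\Delta(Q)\cap B=\emptyset$ for $c_n\varepsilon^{-(n-3)}$ generations. In this instance, $\gamma$-extension gives $\theta=1$.*

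*Proof.* Let $r=n-3$ and write a normal as $y=(y_1,\dots,y_{r+1},y',y'')$. We identify linear forms in $y$ with points of $\mathbb R^n$.

*The forms.* Let $M$ be a large multiple of $3$, $\eta=1/(4M)$ and $t_i=i\eta$. Put $h_0=\eta$, $w_0=4$, and

$$h_i=1+t_{i-1}/2,\qquad w_i=2-t_{i-1}\qquad(1\le i\le M+1).$$

At *level* $j\in\{1,\dots,r\}$, let $a_i$ denote $y_{j+1}$, $y'$ or $y''$ according as $i\equiv0,1$ or $2\pmod 3$. Define

$$s_j=y_{j+1}+\dots+y_{r+1}+y'+y'',\qquad Z_j=\tfrac98s_j+4y_j/\eta,$$

$$E_{j,i}=t_is_j+(h_i-t_i)a_i+\tau_j(s_j-a_i-a_{i+1})\quad(0\le i\le M),\qquad E_{j,M+1}=\tfrac98s_j,$$

$$c_{j,i}=\rho_jw_i(E_{j,i}-Z_j),\qquad\rho_j=3^{j-r}\eta/4.$$

The small numbers $\tau_j>0$ are chosen below. Let $\mathscr C$ consist of all $c_{j,i}$ together with $-y_{r+1},-y',-y''$. Since $c_{j,M+1}$ is a positive multiple of $-y_j$, each coordinate $a$ has a negative multiple $[a]$ in $\mathscr C$.

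*The sequence.* For $\pi=(i_1,\dots,i_{j-1})$ with entries in $\{3,6,\dots,M\}$, let $U$ consist of $c_{l,i_l}$ for $l<j$ and $[y_l]$ for $j+2\le l\le r+1$. Put

$$V(\pi,i)=U\cup\{c_{j,i},[a_i],[a_{i-1}]\},\qquad N(\pi,i)=U\cup\{c_{j,i},c_{j,i+1},[a_i]\}.$$

Let $\mathscr S(\pi)$ be the sequence $V(\pi,0),N(\pi,0),V(\pi,1),\dots,V(\pi,M)$. If $j<r$, insert $\mathscr S(\pi,i)$ just before $V(\pi,i)$ for $i=3,6,\dots,M$. The sequence $\mathscr S(\emptyset)$ has at least $(M/3)^r$ terms, and consecutive terms differ by one exchange.

*The entering form is the largest.* First set all $\tau_l=0$. The $n-1$ forms of a level-$j$ term have exactly one common zero with $s_j=1$, and there $Z_j=t_i$. At $V(\pi,i)$ it has $a_{i+1}=1$. At $N(\pi,i)$ it has

$$a_{i+1}=-\beta,\qquad a_{i-1}=1+\beta,\qquad\beta=\eta/(h_{i+1}-t_{i+1})\in[\eta,0.1].$$

For $l\le j$ we have $0<s_l\le1$ and $0\le Z_l\le s_l/4$. Indeed, these inequalities give $-9\eta/32\le y_l/s_l\le-7\eta/32$. They then pass to $l-1$, because $s_{l-1}=s_l+y_l$ and $Z_{l-1}=E_{l-1,i_{l-1}}$ with $t_{i_{l-1}}\ge3\eta$. It follows that all forms of level $l\le j$ are at most $3\rho_l$. Forms of level $l>j$ are nonpositive whenever $y_l,\dots,y''$ are nonnegative. There are three cases.

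1. At $V(\pi,i)$, for $k\ge1$,
$$c_{j,k}\le\rho_jw_k(h_k-t_i)=\tfrac12\rho_j\big((2-t_i)^2-(t_{k-1}-t_i)^2\big),$$
with equality for $k=i+1$. That value exceeds $1.5\rho_j$, while $c_{j,0}\le\rho_j/3$. So $c_{j,i+1}$ is the largest form.

2. At $N(\pi,i)$ with $a_{i+1}\in\{y_{r+1},y',y''\}$, levels $l>j$ have $y_l\ge0$ and $s_l\ge-0.1$, so their forms are also at most $3\rho_l$. The largest form is $[a_{i+1}]=\beta>3\rho_r$.

3. At $N(\pi,i)$ with $a_{i+1}=y_{j+1}$ and $j<r$, we have $Z_{j+1}<-2.7$. The largest form is $c_{j+1,0}=4\rho_{j+1}|Z_{j+1}|$, because the others of its level are at most $2\rho_{j+1}(1.24+|Z_{j+1}|)$.

In each case the largest form is unique and positive, and it is the one that enters next. This persists for small $\tau_l$. Rescale each common zero to $s_1=1$ and call it $v$. Then $\|v\|$ is bounded in terms of $n$, and the first coordinate $\xi$ of $v$ lies in $[-\eta,-\eta/5]$.

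*The multipliers are positive.* We claim that each term satisfies

$$y_1-\xi s_1=-\sum\lambda_cc,\qquad\lambda_c>0,\tag{3}$$

with the sum over its forms. For a level-$j$ term, first take $\tau_j>0$ small and $\tau_l=0$ for $l<j$. Let $z_l$ be the value of $Z_l/s_l$ at $v$, and put $D_l=Z_l-z_ls_l$. Then $y_1-\xi s_1=\eta D_1/4$, and

$$D_l=(Z_l-E_{l,i_l})+\tfrac\eta4(h_{i_l}-z_l)D_{l+1}\qquad(l<j),$$

where $h_{i_l}>z_l$. Write $Y=y_{j+2}+\dots+y_{r+1}$. At $V(\pi,i)$,

$$D_j=(Z_j-E_{j,i})+(h_i-t_i)a_i+\tau_j(a_{i-1}+Y).$$

At $N(\pi,i)$, define $p\in(0,1)$ by $p(h_{i+1}-t_{i+1})=(1-p)\tau_j$. Then

$$D_j=(1-p)(Z_j-E_{j,i})+p(Z_j-E_{j,i+1})+\big((1-p)(h_i-t_i-\tau_j)+p\tau_j\big)a_i+p\tau_jY.$$

This proves (3) for these parameters. By continuity, (3) holds for all terms if $\tau_r,\dots,\tau_1$ are chosen sufficiently small in that order. Evaluating (3) at $y=e$ shows that $\sum\lambda_c$ is bounded in terms of $n$.

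*The instance.* Let $X$ be the convex hull of $s_1$, the points $s_1+c$ for $c\in\mathscr C$, and a ball about $0$. Its radius depends only on $n$ and is less than every $1/\|v\|$. Let $f$ be minus the gauge of $X$, and start with $\gamma=-1$. Each term defines a matrix whose generators are $s_1$ and the points $s_1+c$ for its forms. The normal of that matrix is $v$.

The first matrix tends to a nonsingular limit as $M\to\infty$. Its generators and a small negative multiple of their sum define $n+1$ initial cones, with $\zeta_0$ bounded.

For a small $\vartheta>0$ depending only on $n$, the point $x=s_1-\vartheta y_1$ lies on the segment from $s_1$ to $s_1+c_{1,M+1}$, so $x\in X$. By (3),

$$x=\Big(1-\vartheta\xi-\vartheta\sum\lambda_c\Big)s_1+\vartheta\sum\lambda_c(s_1+c),$$

so $x$ is interior to every cone of the sequence. The sequence is therefore the branch containing $x$. Along it, $vx\ge1+\vartheta\eta/5$. Take $B$ centered at $(1-\vartheta\eta/10)x$, with radius a small multiple of $\eta$. Rescaling by a factor depending only on $n$ gives (b). □

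## 4 Steering a branch

From now on the algorithm is unextended. Let $G(y)=\max_{x\in X}yx-1$. The *cut* of a node is the affine function $c(y)=y\omega-1$. It is $1$-Lipschitz and satisfies $c\le G$ and $c(v)=G(v)$.

For a nonempty $F\subset Q$, let

$$A(F)=\{y\mid yq=1\text{ for all }q\in F\}.$$

This flat has dimension $n-|F|$, and $\|y\|\ge1$ on it. An *$F$-descendant* of $Q$ is a node reached from $Q$ by zero or more exchanges that remove no member of $F$. We shall often use the following fact. If a node containing $F$ is not deleted and $\omega\notin\operatorname{span}F$, then it has a child containing $F\cup\{\omega\}$. The condition on $\omega$ means that the cut is not constant on $A(F)$.

**Definition 2.** For $0<\varepsilon\le1$, the set $F$ is *$\varepsilon$-safe* if $G(y)\ge\varepsilon\|y\|$ on $A(F)$. □

No node containing a safe set is deleted, and supersets of safe sets are safe. Given $y\in A(F)$, our aim is an $F$-descendant whose cut is sufficiently positive at $y$. We begin with one special point of the flat.

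**Central points**

Let $0<\sigma\le1/2$. Let $\Gamma$ be a convex $1$-Lipschitz function on a flat $A(F_0)$ with $\Gamma(y)\ge\sigma\|y\|$. Its epigraph $E$, whose points we write as $p=(y,s)$, contains no line. By Nesterov and Nemirovskii [9, Chapter 2], $E$ has a self-concordant barrier $\psi$ with a parameter $\nu\ge1$ depending only on $n$. The function $\psi$ tends to infinity at the boundary of $E$. For $p\in\operatorname{int}E$, the norm $\|h\|_p=\psi''(p)[h,h]^{1/2}$ has the following properties:

(B1) $p+h\in\operatorname{int}E$ whenever $\|h\|_p<1$;

(B2) $\|h\|_{p+th}\ge\|h\|_p/(1+t\|h\|_p)$ whenever $t\ge0$ and $p+th\in\operatorname{int}E$;

(B3) $(\psi'(p)h)^2\le\nu\|h\|_p^2$ for all $h$, and $\psi'(p)h\le\nu$ whenever $p+h\in E$.

By (B1), every affine function $g$ that is nonnegative on $E$ satisfies

$$|g(p+h)-g(p)|\le\|h\|_p\,g(p).\tag{4}$$

If $p+h\in E$, integrating the square of (B2) and applying (B3) at $p+h/2$ gives

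$$\psi'(p)h+\|h\|_p-2\le\psi'(p+h/2)h\le2\nu.\tag{5}$$

Put $W=\exp(-\psi/(2\nu))$ and $\Phi=W/s$, a potential of Karmarkar's type [3]. By (B3), $W^2$ is concave and

$$W''(p)[h,h]\le-W(p)\|h\|_p^2/(4\nu).\tag{6}$$

In particular $W$ is concave, $\Phi$ is quasiconcave, and $W(p+h)\ge(1-\|h\|_p)W(p)$ when $\|h\|_p<1$.

The potential tends to zero at the boundary of $E$. It also does so at infinity, because $W^2$ is concave and $s\ge\sigma\|y\|$. For each flat $A\subset A(F_0)$, fix a maximizer $p_A=(w_A,s_A)$ of $\Phi$ over $A\times\mathbb R$, and let $\Phi_A$ be the maximum. Stationarity gives

$$\psi'(p_A)(p-p_A)=2\nu(1-s/s_A)\qquad(p\in A\times\mathbb R).$$

By (B3) and (5), every $p=(y,s)\in E$ with $y\in A$ therefore satisfies

$$s\ge s_A/2,\qquad\|p-p_A\|_{p_A}\le2+2\nu s/s_A\le6\nu s/s_A.\tag{7}$$

Call a node containing $F_0$ *tangent* if its cut satisfies $c\le\Gamma$ on $A(F_0)$ and $c(v)=\Gamma(v)$. A tangent node is not deleted.

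**Lemma 5.** *There are $\kappa_r>0$, depending only on $n$ and $r$, and $T_r(\sigma)=O(\log^r(1/\sigma))$, independent of $\Gamma$, with the following property. Let $F_0\subset F\subset Q$ and let $A=A(F)$ have dimension $r$. If all $F$-descendants of $Q$ within $T_r(\sigma)$ generations are tangent, then one of them has $c(w_A)\ge\kappa_rs_A$.*

*Proof.* For $r=0$, take $\kappa_0=1/2$ and $T_0=0$, by (7). For $r\ge1$, put

$$\kappa=\kappa_{r-1},\qquad t_0=\kappa/4,\qquad\beta=t_0^2/(512\nu).$$

Choose $\kappa_r\le\kappa/4$ so small that $t_1=12\nu\kappa_r$ satisfies $(1-t_1)/(1+t_1)\ge(1+\beta)^{-1/2}$.

Suppose that each node we visit has $c(w_A)<\kappa_rs_A$. By (7), $c(w_A)\le c(v)/2$. Hence the node has a child containing $F\cup\{\omega\}$. The hyperplane $H=A(F\cup\{\omega\})$ of $A$ contains

$$w=w_A-\tau(v-w_A),\qquad\tau=\frac{c(w_A)}{c(v)-c(w_A)},\qquad|\tau|\le\frac{2|c(w_A)|}{c(v)}.\tag{8}$$

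Now $|c(w_A)|\le2\|w_A\|\le2s_A/\sigma$ and $\|v-w_A\|\le3c(v)/\sigma$, so $\|w-w_A\|\le12s_A/\sigma^2$. The ray from $p_A$ through $(w,s_A+\|w-w_A\|)$ stays in $\operatorname{int}E$, because $\Gamma$ is $1$-Lipschitz. The positive concave function $W$ cannot decrease along this ray. Thus

$$\sigma^2\Phi_A/13\le\Phi_H\le\Phi_A.\tag{9}$$

Pass to the child and apply the induction hypothesis to $H$. We reach a node with normal $v'$ whose cut satisfies $c'(w_H)\ge\kappa s_H$. Let $H'$ be the hyperplane of $A$ on which $c'$ vanishes. We claim that

$$\Phi_{H'}\ge(1+\beta)^{1/2}\Phi_H.\tag{10}$$

Apply (4) to $s$ and to $s-c'(y)$. On the ball $\|p-p_H\|_{p_H}\le t_0$ this gives

$$c'(y)\ge\kappa s_H/2\ge\kappa s/4.$$

So $p_A$ lies outside that ball. Parametrize the segment from $p_H$ to $p_A$ as $p(t)=p_H+th$, with $\|h\|_{p_H}=1$ and last coordinate $s(t)$. Since $\Phi$ is quasiconcave and largest at $p_A$, it is nondecreasing along the segment. Hence

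$$g(t)=W(p(t))/W(p_H)-s(t)/s_H$$

satisfies $g(0)=0$ and $g(t_0)\ge0$. By (6) and (B2), $g''\le-1/(32\nu)$ on $[0,t_0]$, so $g(t_0/2)\ge2\beta$. As $s(t_0/2)\le2s_H$, we obtain

$$\Phi_A\ge\Phi(p(t_0/2))\ge(1+\beta)\Phi_H.$$

If $c'(w_A)\le0$, then $c'$ vanishes on the segment beyond $p(t_0)$, and (10) follows. Otherwise $0<c'(w_A)<\kappa_rs_A$. Take $\tau$ from (8) for $c'$. The point

$$p_A-\tau\big((v',c'(v'))-p_A\big)$$

lies over $H'$, and by (7) its $p_A$-distance from $p_A$ is at most $t_1$. Therefore $\Phi_{H'}\ge\Phi_A(1-t_1)/(1+t_1)$, which again gives (10).

Repeat the argument with $H'$ in place of $H$. By (9) and (10), a contradiction arises after $O(\log(1/\sigma))$ rounds. Each round takes at most $1+T_{r-1}(\sigma)$ generations. □

**Arbitrary points**

We now build $\Gamma$ from the cuts that the descendants will produce.

**Lemma 6.** *Let $F\subset Q$ be $\varepsilon$-safe, $y\in A(F)$ and $0<\delta\le\varepsilon$. Some $F$-descendant of $Q$ within $O(\log^n(2\|y\|/\delta))$ generations has $c(y)\ge-\delta$.*

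*Proof.* Put $A=A(F)$, $r=\dim A$ and $\sigma=\delta/(12\nu\|y\|)$. Suppose that all $F$-descendants within $T_r(\sigma)$ generations have $c(y)<-\delta$. For $z\in A$, let $\Gamma(z)$ be the maximum of their cuts at $z$ and of $\sigma\max\{\|z\|,\|y\|\}$. Safety gives $\Gamma\le G$ on $A$, so all these nodes are tangent. By Lemma 5 with $F_0=F$, one of them has $c(w_A)\ge0$.

The minimum of $\Gamma$ is $\Gamma(y)=\sigma\|y\|$. Thus $(y,s_A)\in E$. By (7), this point is within distance $6\nu$ of $p_A$, and $s_A\le2\sigma\|y\|$. Applying (4) to $s-c$ gives $c(y)\ge-6\nu s_A\ge-\delta$, a contradiction. □

Lemma 6 is fast, but it gives no positive margin. If the cut nearly vanishes at $y$, we can add $\omega$ to $F$ and move $y$ slightly. Doing this for every generator would lose a factor $\varepsilon$ in the margin each time. The next lemma fixes $b$ generators while losing only one such factor.

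For an affine function $u(x)=dx-\alpha$, put $|u|=\|d\|+|\alpha|$, so that $|u(x)|\le|u|$ on $X$. Let $u_Q(x)=vx-1$. If $Q$ contains an $\varepsilon$-safe set, then

$$u_Q(\omega)\ge\varepsilon\|v\|\ge\max\{\varepsilon,\ \varepsilon|u_Q|/2\}.\tag{11}$$

Fix a reference function $u_0(x)=y_0x-1$ with $1\le\|y_0\|\le M$.

**Lemma 7.** *Let $F\subset Q$ be $\varepsilon$-safe and let $u$ vanish on $F$. Suppose that the integer $b\ge1$ and $\delta>0$ satisfy*

$$|u-u_0|+(3^b-1)\delta/\varepsilon\le1/2.$$

*Within $O(\varepsilon^{1-b}\log^n(M/\delta))$ generations there is an $F$-descendant $Q'$ for which one of the following holds:*

(i) *$u(\omega(Q'))\ge\delta$;*

(ii) *there are $F\subset F'\subset Q'$ with $|F'|=|F|+b$, and $u'$ vanishing on $F'$, such that $|u'-u|\le(3^b-1)\delta/\varepsilon$.*

*The implied constant depends only on $n$ and $b$.*

*Proof.* Write $u(x)=dx-\alpha$. The hypothesis gives $1/2\le\alpha\le3/2$, $\|d/\alpha\|\le3M$ and $\delta\le\varepsilon/4$. Suppose that (i) fails at every node $Q'$ we visit. Then its point $\omega$ is not in $\operatorname{span}F$, since otherwise $u(\omega)=\alpha u_{Q'}(\omega)\ge\varepsilon/2$. So each such node has a child containing $F\cup\{\omega\}$.

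Lemma 6, applied to $d/\alpha$ with tolerance $\delta/2$, leads to a node $Q'$ with $|u(\omega)|\le\delta$. The function

$$u_1=u-\frac{u(\omega)}{u_{Q'}(\omega)}\,u_{Q'}$$

vanishes on $F\cup\{\omega\}$. By (11), $D=|u_1-u|\le2\delta/\varepsilon$. Pass to a child containing $F\cup\{\omega\}$. For $b=1$, this is (ii).

For $b>1$, apply the induction hypothesis to $F\cup\{\omega\}$, $u_1$, $b-1$ and $3\delta$. This is allowed because $2+3(3^{b-1}-1)=3^b-1$. For the same reason, its outcome (ii) gives ours. Otherwise we obtain $\omega'$ with $u_1(\omega')\ge3\delta$ and $u(\omega')<\delta$. Put $g=(u_1-u)(\omega')$, so that

$$|u(\omega')|+\delta\le g\le D.$$

The function $u_2=u-(u(\omega')/g)(u_1-u)$ vanishes on $F\cup\{\omega'\}$, and

$$|u_2-u|=D\,|u(\omega')|/g\le D-\delta.$$

Repeat with $\omega',u_2$ in place of $\omega,u_1$. There are at most $2/\varepsilon+1$ calls to the induction hypothesis, which proves the bound. □

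**Proposition 8.** *Let $a,b$ be positive integers with $ab\ge n$. Let $F\subset Q$ be $\varepsilon$-safe, and let $y_0\in A(F)$ with $\|y_0\|\le M$. Within $O(\varepsilon^{1-b}\log^n(2M/\varepsilon))$ generations, some $F$-descendant satisfies*

$$y_0\omega-1\ge\frac12\Big(\frac{\varepsilon}{4\cdot3^b}\Big)^a.$$

*The implied constant depends only on $n$, $a$ and $b$.*

*Proof.* Put $\delta_i=(\varepsilon/(4\cdot3^b))^{a+1-i}$ for $1\le i\le a+1$. Starting with $u_0$, apply Lemma 7 with tolerances $\delta_1,\delta_2,\dots$ in turn. After outcome (ii), continue from the node, set and function it provides.

The $i$th application changes the function by at most $\delta_{i+1}/4$. These bounds, summed over the first $i$ applications, total at most $\delta_{i+1}/2\le1/2$. So the hypothesis of Lemma 7 holds each time.

Outcome (ii) cannot occur $a$ times, because $|F|+ab>n$. When (i) occurs at the $i$th application, we have $u_0(\omega)\ge\delta_i-\delta_i/2\ge\delta_1/2$. The applications run one after another, so their lengths add. □

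## 5 Convergence of the covering process

We now combine Proposition 8 with a descent step of the kind used in nearest point algorithms [12].

**Theorem 9.** *There is a constant $K_n$, depending only on $n$, such that the unextended algorithm reaches every ball of radius $\varepsilon$ in $X$ by generation*

$$K_n\,\zeta_0^3\,\varepsilon^{-\sqrt{8n}-4}.$$

*Proof.* Let $x$ be the center of the ball, and let $\mu=\varepsilon^2/(8\zeta_0)$. Define

$$P(Q)=\min_{\lambda\ge0}\Big\{e\lambda+\frac{\|x-Q\lambda\|^2}{2\mu}\Big\}.$$

An initial node whose cone contains $x$ has $P(Q)\le vx\le\zeta_0$.

Consider any node with $P(Q)\le\zeta_0$. Let $\lambda$ attain the minimum and put $x'=Q\lambda$, so that $\|x-x'\|\le\varepsilon/2$. If $e\lambda\le1$, then $x'\in\Delta(Q)$ and the ball is reached. Otherwise let $F$ be the set of generators with positive weight. Every $z\in A(F)$ has $zx'=e\lambda>1$. Since $X$ contains the ball of radius $\varepsilon/2$ about $x'$, the set $F$ is $(\varepsilon/2)$-safe.

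By the optimality of $\lambda$, the vector $y_0=(x-x')^{\mathsf T}/\mu$ satisfies

$$y_0\in A(F),\qquad\|y_0\|\le4\zeta_0/\varepsilon.$$

Thus $y_0$ is a bounded substitute for $eQ^{-1}$ on the face spanned by $F$, as in pseudo-nondegeneracy.

Take $b=\lceil\sqrt{2n}\,\rceil$ and $a=\lceil n/b\rceil$. Proposition 8 gives an $F$-descendant with

$$y_0\omega-1\ge\delta:=\tfrac12\big(\varepsilon/(8\cdot3^b)\big)^a.$$

Keep the weights on $F$ and give $\omega$ the weight $\mu\delta$. Since $\|\omega\|\le1$, the expression defining $P$ decreases by at least $\mu\delta^2/2$.

If $\omega\notin\operatorname{span}F$, the descendant has a child containing $F\cup\{\omega\}$. Otherwise $\omega=\sum_{q\in F}\alpha_qq$ with $\sum\alpha_q=y_0\omega>1$. Increase the weight of $\omega$ by $t$ and decrease that of each $q$ by $t\alpha_q$, until some weight vanishes. This preserves the represented point and lowers the total weight. The remaining generators belong to a child. In both cases we obtain a node $Q'$ with

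$$P(Q')\le P(Q)-\mu\delta^2/2.$$

Since $P\ge0$, this can happen only $O(\zeta_0^2\varepsilon^{-2-2a})$ times. The ball is therefore reached within

$$O\big(\zeta_0^2\,\varepsilon^{-(2a+b+1)}\log^n(2\zeta_0/\varepsilon)\big)$$

generations. Finally $2a+b+1<\sqrt{8n}+4$. The strict inequality and one more factor $\zeta_0$ absorb the logarithm. □

Proposition 1 turns Theorems 3 and 9 into bounds on the objective value.

**Corollary 10.** *Assume (a) and (b). Let $f$ be $L$-Lipschitz on $X$, let $X$ contain a ball of radius $\rho$, and let $0<\varepsilon\le2L$. Then $\gamma_k\le f^*+\varepsilon$ whenever*

$$k\ge\Big(\frac{112L}{\rho\varepsilon}\Big)^n.$$

*For the unextended algorithm, the same holds whenever*

$$k\ge K_n\,\zeta_0^3\Big(\frac{2L}{\rho\varepsilon}\Big)^{\sqrt{8n}+4}.\qquad\square$$

Stopping at either depth gives a finite algorithm that needs no test for repeated cones. Every cone on the branch constructed in Theorem 9 meets the target ball. The second bound therefore remains valid if we also delete any cone on whose feasible part $f\ge\gamma$ has been verified. In particular, $\gamma$-extensions may still be used for deletion.

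## 6 Concluding remark

We have shown that the cone covering algorithm converges at a polynomial rate on every convex body, and that without $\gamma$-extension the exponent is $O(\sqrt n)$. For $n\ge20$, the exponent in Theorem 9 is smaller than that in Theorem 4. The overlapping cones then reach a target ball asymptotically sooner, in the worst case, than the branch along its central ray.

Our bounds count generations, and the number of cones may be exponential in them. We have not proved the sublinear exponent when new generators are $\gamma$-extended. The only obstacle is Lemma 5, where the hyperplane that is fixed must be the zero set of a tangent cut. We also have no matching lower bound for the whole tree, and it remains open whether the exponent can be made independent of $n$.
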